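\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,float}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rg}{R_{\mathrm{gate}}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Relay Thompson Sampling:\\
Minimax Regret Behind Unknown, Non-Stationary Gates\\
by Decoupling Estimation from Exploration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$-dimensional linear bandits behind a pre-execution gate. The learner
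submits a score vector, and the gate executes the best-scoring action in a feasible
set that the learner never sees and that may change every round. Thompson sampling
can run in this setting, but its worst-case guarantee $\tilde O(d^{3/2}\sqrt T)$ is a
factor $\sqrt d$ above the optimum. Whether that factor can be removed when changing
action sets are accessible only through linear optimisation is a long-standing
question. We answer it for both oblivious and adaptive sequences of sets.

For every sequence of gates fixed in advance, \textbf{Relay Thompson Sampling} has
expected regret $O\big(\sqrt{\min\{d,\log K\}\,d\,T\log T}\big)$, where $K$ bounds the
number of feasible actions and may be infinite. It draws one Gaussian vector, calls
the gate once and takes $O(d^2)$ time per round. For horizons above a polynomial in $d$
the bound is minimax optimal \emph{up to a universal constant}, even among
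computationally unbounded learners that see the feasible sets. This also removes the
iterated logarithms left in the minimax rate of linear contextual bandits. The method
keeps several ridge regressions, and none of them uses its own rewards to choose its
data. Given a non-adaptive historical log, it uses no propensities and has regret
$\tilde O(D\sqrt T)$ for an explicit $D\le d$; we prove a matching lower bound for
every log. If the gate can react to past rewards, the factor $\sqrt d$ is unavoidable:
polynomially many queries to the current gate leave regret
$\tilde\Omega(d^{3/2}\sqrt T)$, and queries to all past gates still leave
$\tilde\Omega(d^{5/4}\sqrt T)$.
\end{abstract}

\section{Introduction}

\subsection{A learner that does not choose its action}

A pricing system ranks prices, and a manager posts the best one she is willing to
approve. A controller requests a set point, and a shield moves it to the nearest safe
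one. A routing system supplies edge weights, and a solver returns a path through
whichever roads are open. In each case the learner expresses a preference and another
component selects the action, under constraints that the learner may not know.

Miroshnichenko~\cite{gdcb} describes such systems as Gated Decoupled Compositional
Bandits (GDCB). That paper argues that separating supervised estimation from
Thompson-sampling exploration speeds up learning, and that old logs shorten the cold
start without importance weights. It assumes a stationary gate and lists drifting gates
as its first open problem. We pursue the question behind this programme:
\begin{quote}
\emph{Can a simple randomised learner that knows nothing about a changing gate do as
well as the best learner that sees all of it?}
\end{quote}

\subsection{The gap in existing algorithms}

With linear rewards, a gate that executes the best-scoring feasible action is a linear
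optimisation oracle that can be called once per round. The question then contains a
well-known one. Agrawal and Goyal~\cite{ag} proved regret $\tilde O(d^{3/2}\sqrt T)$ for
linear Thompson sampling (LinTS), and observed that no efficient method was known to
reach $\tilde O(d\sqrt T)$ on general action sets. The extra factor comes from inflating
the posterior by $\sqrt d$, and without inflation LinTS can suffer linear
regret~\cite{hb}. The methods that avoid the factor need much more access to the sets
(Table~\ref{tab:prior}). To our knowledge, no algorithm with polynomial running time and
polynomially many oracle calls was known to attain $\tilde O(d\sqrt T)$ on arbitrary
changing sets, even on sets fixed in advance.

\begin{table}[H]
\centering\small
\caption{Linear bandits with general changing action sets.}
\label{tab:prior}
\begin{tabularx}{\textwidth}{llXl}
\toprule
Method & Regret & Work per round & Sets\\
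\midrule
Optimism \cite{dhk,oful} & $\tilde O(d\sqrt T)$ & maximise a convex index over the set & adaptive\\
LinTS \cite{ag,al} & $\tilde O(d^{3/2}\sqrt T)$ & one oracle call & adaptive\\
Feel-Good TS \cite{fg} & $\tilde O(d\sqrt T)$ & sample a non-log-concave law built from all past sets & adaptive\\
Variable confidence \cite{lwz,lwcz} & $d\sqrt{T\log T}\,(\log\log T)^{O(1)}$ & confidence widths over the set & oblivious\\
\textbf{This paper} & $O(d\sqrt{T\log T})$ & one oracle call & oblivious\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{A decoupling inequality} (Theorem~\ref{thm:dec}). Relay Thompson Sampling
(Relay-TS) takes the mean of its sample from one regression and the covariance from
another. In every round, and for every true parameter, its expected regret is at most a
constant times the correlation between its own perturbation and the executed action.
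\item \textbf{The minimax rate without seeing the gate} (Theorem~\ref{thm:reg} and
Corollary~\ref{cor:minimax}). The upper and lower bounds agree up to a constant, for
finite and infinite feasible sets.
\item \textbf{The value of a log} (Theorem~\ref{thm:log}). A fixed-point equation in the
spectrum of the logged design determines the minimax regret, up to the square root of a
logarithm.
\item \textbf{A barrier for reactive gates} (Theorem~\ref{thm:react}). Against adaptive
sets, polynomially many oracle calls cannot give $\tilde O(d\sqrt T)$. Among learners
that query only the current set, inflated LinTS is optimal up to logarithms.
\end{enumerate}

\subsection{Relationship to the GDCB paper}

We take the architecture and the questions from~\cite{gdcb}, and add a linear reward
model. Table~\ref{tab:map} gives the correspondence. We use none of that paper's
theorems. In particular, we do not use its claim that a stationary idempotent gate makes
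the historical and live action distributions equal. The identity gate with two
different policies shows that this claim needs further hypotheses.

\begin{table}[H]
\centering\small
\caption{Themes of \cite{gdcb} and the corresponding results here.}
\label{tab:map}
\begin{tabularx}{\textwidth}{lXl}
\toprule
Theme & Result for linear rewards & Where\\
\midrule
Decoupling & Removes the need for $\sqrt d$ inflation & Theorem~\ref{thm:dec}\\
Non-stationary gates & Arbitrary drift is free; reaction to rewards is costly & Theorems~\ref{thm:reg}, \ref{thm:react}\\
Warm-up from logs & Near-optimal without propensities & Theorem~\ref{thm:log}\\
Regret decomposition & Exploration, calibration and gate terms & Corollary~\ref{cor:three}\\
\bottomrule
\end{tabularx}
\end{table}

\section{Related Work}

\subsection{Thompson Sampling for Linear Bandits}
When the parameter is drawn from the learner's prior, Thompson sampling has regret
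$\tilde O(d\sqrt T)$~\cite{rvr}. Theorem~\ref{thm:dec} plays the role of that Bayesian
argument for a fixed parameter. Abeille and Lazaric~\cite{al} analysed LinTS through the
convexity of the optimal value as a function of the parameter, a viewpoint we also use.
Abeille, Janz and Pike-Burke~\cite{ajp} obtained $\tilde O(d\sqrt T)$ without inflation
on a smooth, strongly convex action set. We assume no geometry.

\subsection{Minimax Rates and Layered Data}
The idea of splitting data into layers, so that the design of each layer is independent
of its noise, is due to Auer~\cite{auer}; see also~\cite{chu}. Those algorithms choose
the layer by inspecting the confidence widths of the available actions. Relay-TS
chooses it by a coin toss. Li, Wang and Zhou~\cite{lwz} proved the lower bound
$\Omega(\sqrt{dT\log K\log T})$ for $K\le2^{d/2}$ and matched it up to iterated
logarithms. Infinite sets are treated in~\cite{lwcz}. Jin~\cite{jin} studies finite
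adaptive sets that are listed to the learner.

\subsection{Oracle-Efficient Exploration}
For a \emph{fixed} convex set, sampling methods give $\tilde O(d\sqrt T)$ in polynomial
time~\cite{hk}. Gaussian widths have been used in place of union bounds to design
experiments on fixed sets~\cite{ks}. For changing sets, the spanner-based method
of~\cite{zhu} gives $\tilde O(d^{3/2}\sqrt T)$ with linear rewards. Our lower bound hides
a long spike outside a ball, as in the oracle lower bounds for estimating
diameters~\cite{brieden}. Here the spike must also be moved as the learner's knowledge
improves.

\subsection{Warm-Up and Gates}
Historical data have been studied for multi-armed bandits~\cite{sj,cl}. The closest
work to Theorem~\ref{thm:log} is~\cite{vijayan}, which bounds regret by a spectral
effective dimension for a fixed, visible action set. Bandits with
noncompliance~\cite{dp,kallus} and with mediator feedback~\cite{eldowa} also distinguish
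the recommendation from what is executed. Their main concerns are the use of compliance
information and the statistical complexity of the channel.

\section{The Gate-Blind Framework}
\label{sec:frame}

\subsection{Notation}
We identify a context--action pair with its feature vector $e\in\R^d$. Write $\|\cdot\|$
for the Euclidean norm, $\mathbb B$ for its unit ball, and
$\|e\|_M^2=e^\top Me$. The \textbf{gate} of round $t$ is a nonempty compact set
$\F_t\subseteq\mathbb B$ together with a measurable map $g_t:\R^d\to\F_t$. Let
$K\in\{2,3,\dots,\infty\}$ bound the sizes $|\F_t|$.

\subsection{The protocol}
In each round $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*]
\item The learner submits a score $u_t\in\R^d$, without seeing $\F_t$ or $g_t$.
\item The gate executes $e_t=g_t(u_t)$.
\item The learner observes $e_t$ and a reward $r_t$.
\end{enumerate}
The learner may also hold a log of $n\ge0$ action--reward pairs. We index these by
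$t=-n+1,\dots,0$ and treat them as rounds with $\F_t=\{e_t\}$.

\subsection{Three core assumptions}
\begin{assumption}[Linear rewards]
$r_t=\ip{\theta^*}{e_t}+\xi_t$ for an unknown $\theta^*\in\mathbb B$.
\end{assumption}
\begin{assumption}[Sub-Gaussian noise]
$\xi_t=\Xi_t(e_t,\omega_t)$, where the seeds $\omega_t$ are independent of each other and
of the learner's randomness, and $\E\exp(s\,\Xi_t(e,\omega_t))\le\exp(s^2/2)$ for every
action $e$ and every $s\in\R$.
\end{assumption}
\begin{assumption}[Oblivious gates]
The gates and the logged actions are fixed in advance.
\end{assumption}
Assumption 3 allows unlimited drift and allows the gates to depend on $\theta^*$. By
conditioning, it covers random gates and logged actions that are independent of the
seeds and of the learner's randomness.

Define the loss and the \emph{misalignment} of round $t$ by
\[
\Delta_t=\max_{e\in\F_t}\ip{\theta^*}{e-e_t},\qquad
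\eta_t=\max_{e\in\F_t}\ip{u_t}{e-e_t},
\]
and put $R(T)=\E\sum_{t=1}^T\Delta_t$ and $\Rg(T)=\E\sum_{t=1}^T\eta_t$. A gate is
\textbf{exact} if it always returns a best-scoring feasible action, in which case
$\eta_t=0$.

\subsection{The algorithm}
The data are divided into folds $k=1,2,\dots$. Let $k_s$ be the fold of record $s$.
Before round $t$, the ridge regression of fold $k$ is
\[
V_{k,t}=I+\sum_{s<t:\,k_s=k}e_se_s^\top,\qquad
\hat\theta_{k,t}=V_{k,t}^{-1}\sum_{s<t:\,k_s=k}r_se_s .
\]

\begin{algorithm}[H]
\caption{Relay Thompson Sampling}
\begin{algorithmic}[1]
\State Put each logged record independently in fold $k$ with probability $2^{-k}$.
\For{$t=1,2,\dots$}
\State Draw $k_t$ with $\Pb(k_t=k)=2^{-k}$, and independently $Z_t\sim\N(0,I)$.
\State Set $w_t=V_{k_t,t}^{-1/2}Z_t$ and submit $u_t=\hat\theta_{k_t+1,\,t}+32\,w_t$.
\State Add $(e_t,r_t)$ to fold $k_t$.
\EndFor
\end{algorithmic}
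\end{algorithm}

Thus fold $k+1$ supplies the mean, while fold $k$ supplies the covariance and receives
the observation. Neither $T$ nor $K$ is needed. In expectation $O(\log(n+T))$ folds are
nonempty. Maintaining their Cholesky factors lets one sample $w_t$ and update in
$O(d^2)$ time.

\subsection{Running example: rental pricing}
In the pricing system of~\cite{gdcb}, a candidate price is a nominal multiplier times a
scaler computed from the night's context. Hold the scaler fixed, and let $e$ contain
features of the context and the composed price. Then $\F_t$ consists of the prices that
the manager would approve that night, and the highest-scoring one is posted. Her rule can
be private, can change nightly, and can differ from the rule under which the log was
recorded.

\section{Structural Theorems}

\subsection{Theorem 1: Decoupling Inequality}

\begin{theorem}[Decoupling Inequality]
\label{thm:dec}
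Under Assumptions 1--3, with any log, Relay-TS satisfies
\[
\E\Delta_t\le64\,\E\ip{w_t}{e_t}+2\,\E\eta_t\qquad\text{for every }t\ge1 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $e^*$ be optimal in $\F_t$ and let $\Psi(v)=\max_{e\in\F_t}\ip{\theta^*+v}{e-e^*}$.
This function is convex. A pointwise inequality bounds $\Delta_t$ by a linear term in the
perturbation, plus $\Psi$ at the estimation error, \emph{minus} $\Psi$ at the perturbation.
The design of a fold is independent of its noise, so under a convex function its error
is dominated by its own perturbation. The positive term caused by the error of fold $k+1$
is therefore cancelled by the negative term earned when fold $k+1$ explores. The full
proof is in Appendix~\ref{app:dec}.
\end{proof}

\paragraph{Implication.}
The usual analysis needs a sample that is optimistic with constant probability, given
the data. Since the estimation error can have length $\sqrt d$ in the design norm, this
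forces a $\sqrt d$ inflation. Theorem~\ref{thm:dec} compares error and perturbation in
distribution, and for this a constant inflation suffices.

\subsection{Theorem 2: Gate-Blind Minimax Regret}

Let $m=\min\{d,\,4\log(2K)\}$ and
\[
\Gamma_T=\sup_{e_1\in\F_1,\dots,e_T\in\F_T}\log\det\Big(I+\sum_{t=1}^Te_te_t^\top\Big)
\le d\log(1+T/d).
\]

\begin{theorem}[Gate-Blind Minimax Regret]
\label{thm:reg}
Under Assumptions 1--3, with no log, Relay-TS satisfies, for every $T\ge1$,
\[
R(T)\le220\sqrt{m\,T\,\Gamma_T}+2\Rg(T).
\]
In particular, $R(T)\le220\,d\sqrt{T\log(1+T/d)}$ for every sequence of exact gates.
\end{theorem}

\begin{proof}[Proof sketch]
Within each fold, apply Cauchy--Schwarz and the elliptical potential lemma to
Theorem~\ref{thm:dec}. Fold $k$ receives $2^{-k}T$ rounds on average, so the bounds form
a geometric series. The full proof is in Appendix~\ref{app:reg}.
\end{proof}

\begin{corollary}[The minimax rate of linear contextual bandits]
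\label{cor:minimax}
Let $d\ge2$, $2\le K\le\infty$ and $T\ge(4d)^8$. Under Assumptions 1--3, with exact gates
and no log, the minimax regret is
\[
\Theta\Big(\sqrt{\min\{d,\log K\}\;d\;T\log T}\Big)
\]
with universal constants. This holds whether or not the learner sees $\F_t$ before acting.
\end{corollary}

The lower half is due to~\cite{lwz}. Appendix~\ref{app:reg} includes a version of their
argument, so that it can be checked under our normalisation.

\begin{corollary}[Kernel rewards]
\label{cor:kernel}
Suppose that the mean reward has norm at most $1$ in the Hilbert space of a kernel bounded
by $1$. Let the noise and gates satisfy Assumptions 2--3, with $K<\infty$ and exact gates
that break ties in a fixed order. With no log, Relay-TS with kernel ridge means and
Gaussian-process posterior covariances has regret $O(\sqrt{T\gamma_T\log K})$, where
$\gamma_T$ is the maximum information gain at unit noise variance.
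\end{corollary}
\begin{proof}
Only the projection of the score onto the span of the at most $KT$ feasible feature
vectors matters. That projection follows Algorithm 1 in this finite-dimensional space,
and $\Gamma_T\le2\gamma_T$.
\end{proof}

The standard frequentist bound for Gaussian-process Thompson sampling scales as
$\gamma_T\sqrt T$~\cite{cg}. The order $\sqrt{T\gamma_T}$ was known, with further
logarithms, for elimination methods~\cite{valko}.

\subsection{Theorem 3: The Value of a Log}

Let $G=\sum_{t\le0}e_te_t^\top$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$. The
\textbf{cold-start dimension} $D\in(0,d]$ is the unique solution of
\begin{equation}
D=\sum_{i=1}^d\frac{T}{T+D\lambda_i}.
\label{eq:D}
\end{equation}
A unique solution exists because the right side is continuous, nonincreasing in $D$, and
equal to $d$ at $D=0$. With no log, $D=d$.

\begin{theorem}[The Value of a Log]
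\label{thm:log}
Fix any logged actions and any $T\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under Assumptions 1--3, Relay-TS satisfies
\[
R(T)\le580\,D\sqrt{T\big(1+\log(1+T/D)\big)}+2\Rg(T).
\]
\item Let $\F_t=\mathbb B$ for all $t\ge1$, with standard Gaussian noise. Every learner,
even one that knows the gate and the logging rule, has
$R(T)\ge\frac1{50}\min\{T,D\sqrt T\}$ for some $\theta^*\in\mathbb B$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), apply Cauchy--Schwarz to Theorem~\ref{thm:dec} in a norm that discounts
directions already covered by the log. For (b), draw $\theta^*$ from a Gaussian with
covariance proportional to $(G+(T/D)I)^{-1}$. By \eqref{eq:D}, the log and the live rounds
together explain only a small part of its variance. The full proof is in
Appendix~\ref{app:log}.
\end{proof}

\begin{corollary}[Regret decomposition]
\label{cor:three}
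Under Assumptions 1--3, simultaneously for all $j\in\{0,\dots,d\}$, Relay-TS satisfies
\[
R(T)\le\tilde O\Big(\underbrace{j\sqrt T}_{\text{exploration}}
+\underbrace{T\big(\textstyle\sum_{i>j}\lambda_i^{-1}\big)^{1/2}}_{\text{calibration}}\Big)
+\underbrace{2\Rg(T)}_{\text{gate}},
\]
where $\tilde O$ hides logarithms of $T$ and $n$.
\end{corollary}
\begin{proof}
By \eqref{eq:D}, $D\le j+(T/D)\sum_{i>j}\lambda_i^{-1}$. Hence
$D\le j+(T\sum_{i>j}\lambda_i^{-1})^{1/2}$. The bound in Theorem~\ref{thm:log}(a) is
increasing in $D$.
\end{proof}

\subsection{Theorem 4: The Cost of Reactive Gates}

A gate is \textbf{reactive} if it may depend on $\theta^*$ and on the earlier executed
actions and rewards. This is the adaptive adversary of the linear bandit literature. We
also strengthen the learner. Before submitting $u_t$, it may evaluate $g_t$ at $Q$ vectors
of its choice, at no cost and without receiving rewards. A learner with \textbf{replay}
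may address these queries to any of $g_1,\dots,g_t$. Its computation is unrestricted.

\begin{theorem}[The Cost of Reactive Gates]
\label{thm:react}
Let $Q\ge0$, $T\ge4d^3$, $L=\log((Q+1)T)$ and $c=1/6000$. Suppose there is no log and the
noise is standard Gaussian. For every learner making $Q$ queries per round, there are
$\theta^*\in\mathbb B$ and exact reactive gates such that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $R(T)\ge c\,d^{3/2}\sqrt{T/L}$ if the learner has no replay;
\item $R(T)\ge c\,d^{5/4}\sqrt{T/L}$ if the learner has replay.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The feasible set is a small ball plus one point in the direction of the learner's current
estimation error. That point has high reward. From the learner's perspective its direction
is random, so no query finds it. With replay, old points can be found later. We then
blur each point with noise and replace it about $\sqrt d$ times, so that discovering the
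old points reveals little. The full proof is in Appendix~\ref{app:react}.
\end{proof}

\paragraph{Implication.}
With unrestricted access to adaptive sets, optimism has regret
$\tilde O(d\sqrt T)$~\cite{oful}. Theorem~\ref{thm:react} therefore separates oracle access
from full access, with no complexity assumption. For polynomial $Q$, part (a) matches the
LinTS bound~\cite{ag,al} up to logarithms.

\section{Instantiations}

\begin{proposition}[Instantiation]
The following gates fit Section~\ref{sec:frame}, provided their constraints satisfy
Assumption 3.
\begin{enumerate}[leftmargin=*]
\item \textbf{Solver.} An optimiser returns a best-scoring point of $\F_t$. Then $\Rg=0$.
\item \textbf{Chain of vetoes.} Finitely many candidates are considered in order of score,
and the first that passes every filter is executed. If one always passes, then $\Rg=0$.
\item \textbf{Override.} In some rounds, chosen without reference to the score, an operator
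imposes an action. The other rounds are exact. Then $\Rg=0$, and the comparator is subject
to the same overrides.
\item \textbf{Nearest-point shield.} The learner proposes the point $t^2u_t$, and a
Euclidean nearest point of $\F_t$ is executed. Then $\Rg\le1$, even if $\F_t$ is not convex.
\end{enumerate}
\end{proposition}
\begin{proof}
Item 1 is the definition of exactness. For item 2, let $\F_t$ be the intersection of the
approved sets. For item 3, let $\F_t$ be a singleton in overridden rounds. In item 4 the
nearest point maximises $\ip{u_t}{e}-\|e\|^2/(2t^2)$ over $\F_t$, so $\eta_t\le1/(2t^2)$.
\end{proof}

\section{Open Problems and Future Work}

\paragraph{Replay.} For reactive gates with replay, the optimal exponent of $d$ lies
between $5/4$ and $3/2$. We do not know its value.

\paragraph{Nonlinear rewards.} The proof of Theorem~\ref{thm:dec} uses the fact that the
estimation error is affine in the noise. Logistic booking models and learned nonlinear
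scalers need a different comparison.

\paragraph{Adaptive logs.} A log produced by an earlier bandit has actions that depend on
its rewards. Its value to a gate-blind learner is not determined here.

\section{Limitations}

\begin{itemize}[leftmargin=*]
\item The guarantees concern expected regret under a correctly specified linear or kernel
model, with known bounds on the noise scale and on $\|\theta^*\|$.
\item For a gate that does not respect the scores, $\Rg(T)$ can be linear in $T$.
\item The two parts of Theorem~\ref{thm:log} differ by the square root of a logarithm.
\item The constant $32$ was chosen for a short proof, and we report no experiments.
\end{itemize}

\section{Discussion}

\subsection{Which property of the gate matters}
Stationarity plays no role in our upper bounds. The gate may be replaced every round, and
the learner need not notice. What matters is whether the feasible set can be correlated
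with the learner's estimation error. Theorem~\ref{thm:react} shows that such correlation
can cost a factor $\sqrt d$.

\subsection{Why decoupling helps}
Ordinary LinTS creates harmful correlations itself, because its estimate selects the data
on which it is later refitted. In Relay-TS, influence runs only from fold $k+1$ to fold $k$.
The small folds have poor estimates, but they are consulted rarely. Geometric fold sizes
keep the total cost of splitting the data to a constant factor.

\section{Conclusion}
Taking the mean and the covariance of a Thompson sample from different folds gives the
minimax regret of linear contextual bandits, with one oracle call per round and no view of
the action set. The same algorithm makes near-optimal use of any non-adaptive log. When the
gate can react to rewards, no learner with polynomially many oracle calls attains that rate.

\appendix
\section{Formal Proofs}

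\subsection{Auxiliary lemmas}
These four facts are standard or elementary. We prove them to fix the constants.
Throughout, $\zeta$ denotes a standard normal variable.

\begin{lemma}[Gaussian domination]
\label{lem:cx}
Let $\xi_1,\dots,\xi_N$ be independent, with $\E\exp(s\xi_i)\le\exp(s^2/2)$ for all $s$.
Let $a_i\in\R^d$ satisfy $\sum_ia_ia_i^\top\preceq\Sigma$, and let $W\sim\N(0,\Sigma)$.
Then $\E\psi(\sum_i\xi_ia_i)\le\E\psi(4W)$ for every convex Lipschitz $\psi$.
\end{lemma}
\begin{proof}
First take a single variable $\xi$; the hypothesis forces $\E\xi=0$. For $y\ge0$, the
inequality $z_+\le\exp(sz-1)/s$ with $s=y+1$ gives
$\E(\xi-y)_+\le\exp(-1/2-y^2/2)$. On the other hand,
\[
\E(4\zeta-y)_+=\frac4{\sqrt{2\pi}}\int_0^\infty z\exp\Big(-\frac{(z+y/4)^2}2\Big)dz
\ge\sqrt{2/\pi}\,\exp(-y^2/16),
\]
because $(z+y/4)^2/2\le z^2+y^2/16$. Hence $\E(\xi-y)_+\le\E(4\zeta-y)_+$ for $y\ge0$. The
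identity $\E(\xi-y)_+=-y+\E(-\xi+y)_+$, and the same bound for $-\xi$, extend this to
$y<0$. For variables with equal means, these inequalities for all $y$ are equivalent to
domination under every convex function \cite[Section 3.A]{ss}.

Now replace the $\xi_i$ one at a time by independent variables $4\zeta_i$. The vector
$\sum_i\zeta_ia_i$ has covariance at most $\Sigma$, so adding an independent centred
Gaussian gives it the law of $W$. Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}[Elliptical potential \cite{dhk,oful}]
\label{lem:ell}
If $U_1\succeq I$, $a_i\in\mathbb B$ and $U_{i+1}=U_i+a_ia_i^\top$, then
$\sum_{i\le N}\|a_i\|_{U_i^{-1}}^2\le2\log(\det U_{N+1}/\det U_1)$.
\end{lemma}
\begin{proof}
Put $y=\|a_i\|_{U_i^{-1}}^2\in[0,1]$. Then $\det U_{i+1}=(1+y)\det U_i$ and
$y\le2\log(1+y)$.
\end{proof}

\begin{lemma}[Thinning]
\label{lem:thin}
Let $M\succeq I$ and $a_i\in\mathbb B$, and let $\chi_i$ be independent Bernoulli$(p)$
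variables. Then
\[
\E\Big(M+\sum_i\chi_ia_ia_i^\top\Big)^{-1}\preceq\Big(M+\frac p2\sum_ia_ia_i^\top\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
For one vector $a$, put $y=a^\top M^{-1}a\le1$ and $P=M^{-1}aa^\top M^{-1}$. By the
Sherman--Morrison formula, the two sides are $M^{-1}-\frac p{1+y}P$ and
$M^{-1}-\frac{p/2}{1+py/2}P$. The claim follows from $\frac p{1+y}\ge\frac p2$. In general,
replace one $\chi_i$ at a time by $p/2$, conditioning on the others.
\end{proof}

\begin{lemma}[Vector martingales]
\label{lem:mart}
Let $M_N=\sum_{i\le N}\zeta_iq_i$, where $\zeta_i$ is standard normal given the past, and
$q_i$ is predictable with $\|q_i\|\le b$. Then
$\Pb(\|M_N\|^2>4Nb^2\ell)\le\sqrt2\exp(-\ell)$ for all $\ell>0$.
\end{lemma}
\begin{proof}
For $0<2\alpha b^2<1$ and $\|q\|\le b$, a Gaussian integral gives
\begin{align*}
\E\exp(\alpha\|M+\zeta q\|^2)
&=(1-2\alpha\|q\|^2)^{-1/2}
\exp\Big(\alpha\|M\|^2+\frac{2\alpha^2\ip Mq^2}{1-2\alpha\|q\|^2}\Big)\\
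&\le(1-2\alpha b^2)^{-1/2}\exp\Big(\frac{\alpha\|M\|^2}{1-2\alpha b^2}\Big).
\end{align*}
By induction, $\E\exp(\alpha\|M_N\|^2)\le(1-2\alpha Nb^2)^{-1/2}$ whenever
$2\alpha Nb^2<1$. Take $\alpha=1/(4Nb^2)$ and apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec} (Decoupling Inequality)}
\label{app:dec}

Fix $t$ and a maximiser $e^*$ of $\ip{\theta^*}{\cdot}$ on $\F_t$. Define
\[
\Psi(v)=\max_{e\in\F_t}\ip{\theta^*+v}{e-e^*}.
\]
By Assumption 3, $\Psi$ is a deterministic function. It is convex, nonnegative and
$2$-Lipschitz, and $\Psi(0)=0$. For $k\ge1$ put
\[
b_k=\hat\theta_{k,t}-\theta^*,\qquad
A_k=\E\,\Psi\big(16\,V_{k,t}^{-1/2}Z_t\big)\in[0,32\sqrt d].
\]

\paragraph{Step 1: A pointwise inequality.}
Write $b=b_{k_t+1}$ and $w=w_t$, so that $u_t=\theta^*+b+32w$. By the definition of $\eta_t$,
\begin{align*}
2\Psi(b+32w)-2\eta_t&=2\ip{u_t}{e_t-e^*}\\
&=\ip{\theta^*+2b}{e_t-e^*}-\Delta_t+64\ip w{e_t-e^*}\\
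&\le\Psi(2b)-\Delta_t+64\ip w{e_t-e^*}.
\end{align*}
Since $16w=\frac12(b+32w)+\frac14(-2b)+\frac14\cdot0$, convexity gives
$4\Psi(16w)\le2\Psi(b+32w)+\Psi(-2b)$. Combining the two bounds,
\begin{equation}
\Delta_t+4\Psi(16w)\le\Psi(2b)+\Psi(-2b)+64\ip w{e_t-e^*}+2\eta_t .
\label{eq:point}
\end{equation}

\paragraph{Step 2: No fold's design depends on its own noise.}
Fix $k$. For the records $s<t$, condition on all labels $k_s$, all vectors $Z_s$, and all
seeds $\omega_s$ with $k_s>k$. We claim that this determines every action in the folds
$j\ge k$ and every reward in the folds $j>k$.

Use induction on $s$. Logged actions are fixed. If a live round has $k_s=j\ge k$, then $u_s$
is a function of $Z_s$, the earlier \emph{actions} of fold $j$, and the earlier actions and
rewards of fold $j+1$. These are all determined, and hence so is $e_s=g_s(u_s)$. If $j>k$,
then $\omega_s$ is given, so $r_s$ is determined too. This proves the claim.

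The seeds with $k_s=k$ remain independent, with their original laws. Under this
conditioning, $V=V_{k,t}$ and the actions of fold $k$ are therefore constants, and the noises
of fold $k$ are independent and sub-Gaussian.

\paragraph{Step 3: The perturbation dominates the error.}
Keep this conditioning. We have $b_k=X+\beta$, where
\[
X=\sum_{s<t:\,k_s=k}\xi_sV^{-1}e_s,\qquad\beta=-V^{-1}\theta^* .
\]
By convexity,
\[
\Psi(2b_k)+\Psi(-2b_k)\le\tfrac12\big[\Psi(4X)+\Psi(-4X)\big]
+\tfrac12\big[\Psi(4\beta)+\Psi(-4\beta)\big].
\]
Let $W\sim\N(0,V^{-1})$. The outer products of the vectors $V^{-1}e_s$ sum to
$V^{-1}(V-I)V^{-1}\preceq V^{-1}$. Lemma~\ref{lem:cx} thus gives
$\E\Psi(\pm4X)\le\E\Psi(16W)$. The last term equals $\E\Psi(4\epsilon\beta)$ for a uniform
sign $\epsilon$. Since $\beta\beta^\top\preceq V^{-2}\preceq V^{-1}$, the same lemma bounds
it by $\E\Psi(16W)$. Removing the conditioning,
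\begin{equation}
\E\big[\Psi(2b_k)+\Psi(-2b_k)\big]\le2A_k .
\label{eq:compare}
\end{equation}

\paragraph{Step 4: Cancellation across folds.}
The variables $k_t$ and $Z_t$ are independent of each other and of the past. In particular,
$\E\ip{w_t}{e^*}=0$. Take expectations in \eqref{eq:point} and apply \eqref{eq:compare}:
\[
\E\Delta_t+4\sum_{k\ge1}2^{-k}A_k
\le2\sum_{k\ge1}2^{-k}A_{k+1}+64\,\E\ip{w_t}{e_t}+2\,\E\eta_t .
\]
The first term on the right equals $4\sum_{k\ge2}2^{-k}A_k$. It is finite and no larger than
the corresponding term on the left. \qed

\subsection{Proof of Theorem~\ref{thm:reg} and Corollary~\ref{cor:minimax}}
\label{app:reg}

Let $I_k=\{t\in\{1,\dots,T\}:k_t=k\}$, and abbreviate $V_t=V_{k_t,t}$.

\paragraph{Step 1: The size of one perturbation.}
Let
\[
\kappa_t=\sup_{e\in\F_t\setminus\{0\}}\frac{|\ip{w_t}e|}{\|e\|_{V_t^{-1}}},
\]
with $\kappa_t=0$ if $\F_t=\{0\}$. Always $\kappa_t\le\|Z_t\|$. If $K$ is finite, then given
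the past and $k_t$, the variable $\kappa_t^2$ is a maximum of at most $K$ squared standard
normals. Since $\E\exp(\zeta^2/4)=\sqrt2$, Jensen's inequality bounds its conditional mean
by $4\log(\sqrt2K)$. Therefore $\E\sum_{t\in I_k}\kappa_t^2\le2^{-k}Tm$.

\paragraph{Step 2: Summation.}
Lemma~\ref{lem:ell} gives $\sum_{t\in I_k}\|e_t\|_{V_t^{-1}}^2\le2\Gamma_T$. By
Cauchy--Schwarz,
\[
\E\sum_{t\in I_k}\ip{w_t}{e_t}\le\sqrt{2^{-k}Tm\cdot2\Gamma_T}.
\]
Sum over $k$, using $\sum_k2^{-k/2}=1+\sqrt2$ and $64\sqrt2(1+\sqrt2)<220$.
Theorem~\ref{thm:dec} now gives Theorem~\ref{thm:reg}, and with it the upper bound of
Corollary~\ref{cor:minimax}.

\paragraph{Step 3: The lower-bound instance, following \cite{lwz}.}
Put
\[
q=\min\{d-1,\lfloor\log_2K\rfloor\},\quad B=\Big\lfloor\frac{d-1}q\Big\rfloor,\quad
J=\Big\lfloor\frac{\log_4T}8\Big\rfloor,\quad N=\Big\lfloor\frac T{BJ}\Big\rfloor,\quad
\delta=\frac1{4\sqrt N}.
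\]
Then $Bq\ge d/4$. The condition $T\ge(4d)^8$ gives $J\ge1$ and $N\ge T/(2BJ)\ge T^{3/4}$.
Number the coordinates $0,\dots,d-1$. With independent uniform signs $\epsilon_{ij}$, set
\[
\theta^*_0=\tfrac12,\qquad\theta^*_i=d^{-1/2}\sum_{j=1}^J4^{-j}\epsilon_{ij}\quad(i\ge1).
\]
Thus $\|\theta^*\|\le1$. Let $\theta_i^{<j}$ denote the same expression with only its first
$j-1$ terms.

Take $B$ disjoint blocks of $q$ coordinates from $\{1,\dots,d-1\}$. For each block in turn,
run stages $j=1,\dots,J$ of $N$ rounds each. In stage $j$ there is one action for each sign
vector $\sigma\in\{\pm1\}^q$. With $z_j=4^j\delta\sqrt d$, its coordinates are $z_j\sigma_i$
in the block, $-2z_j\sum_i\sigma_i\theta_i^{<j}$ at coordinate $0$, and zero elsewhere. Its
norm is at most $2z_j\sqrt q\le2T^{1/8}d\delta\le1$. Leftover rounds have $\F_t=\{0\}$. The
noise is standard Gaussian, and the learner sees $\F_t$ and may choose any of its points.

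\paragraph{Step 4: Testing one sign.}
The mean reward of $\sigma$ in stage $j$ is $z_j\sum_i\sigma_i(\theta_i^*-\theta_i^{<j})$.
Each coordinate with $\sigma_i\ne\epsilon_{ij}$ therefore adds at least $4\delta/3$ to the
regret.

Flip $\epsilon_{ij}$, and consider the history up to the end of stage $j$ of its block. The
feasible sets do not change. Mean rewards change only in the stages $j'\le j$ of this block,
by $2\delta4^{j'-j}$. The Kullback--Leibler divergence between the two histories is thus at
most $2N\delta^2\cdot\frac{16}{15}=\frac2{15}$. By Pinsker's inequality, in each round of
stage $j$ the event $\sigma_i\ne\epsilon_{ij}$ has probability at least $1/3$, averaged over
the signs. The average regret is at least
\[
BJNq\cdot\frac{4\delta}9=\frac{BJq\sqrt N}9\ge\frac19\sqrt{\frac{q\,d\,J\,T}8}.
\]
Some choice of signs attains this. Since $q=\Theta(\min\{d,\log K\})$ and $J=\Theta(\log T)$,
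the corollary follows. \qed

\subsection{Proof of Theorem~\ref{thm:log} (The Value of a Log)}
\label{app:log}

Put $\tau=T/D$, so that \eqref{eq:D} reads $\sum_i\tau/(\tau+\lambda_i)=D$. Let
$\Lambda=1+\log(1+\tau)$. We keep the notation $I_k$ and $V_t$.

\paragraph{Step 1: Each fold inherits the coverage of the log.}
Fix $k$, and put $p=2^{-k}$, $\nu=p\tau$ and $U=V_{k,1}$. Define
$N_k=\nu\tr(\nu I+U)^{-1}$. By Lemma~\ref{lem:thin},
\[
\E N_k\le\sum_i\frac{p\tau}{p\tau+1+p\lambda_i/2}\le2D .
\]

\paragraph{Step 2: The perturbations.}
For $t\in I_k$ let $M_t=V_t^{-1}+\nu^{-1}I$. Given the past and $k_t=k$, the mean of
$\|w_t\|_{M_t^{-1}}^2$ is $\tr(V_t^{-1}M_t^{-1})=\nu\tr(\nu I+V_t)^{-1}\le N_k$. Hence
\[
\E\sum_{t\in I_k}\|w_t\|_{M_t^{-1}}^2\le2pTD .
\]

\paragraph{Step 3: The actions.}
Let $Y=\sum_{t\in I_k}e_te_t^\top$. By monotonicity and concavity of $\log\det$,
\[
\log\det(U+Y)\le\log\det(U+\nu I+Y)\le\log\det(U+\nu I)+|I_k|/\nu .
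\]
For $y\ge0$ we have $\log(1+y)\le(1+\log(1+y))\frac y{1+y}$. Apply this with
$y=\nu/v\le\tau$ for each eigenvalue $v\ge1$ of $U$. It gives
$\log\det(U+\nu I)-\log\det U\le\Lambda N_k$. Since $\E|I_k|/\nu=D$, Lemma~\ref{lem:ell} yields
\[
\E\sum_{t\in I_k}\|e_t\|_{M_t}^2\le2(2D\Lambda+D)+D\le7D\Lambda .
\]
By Cauchy--Schwarz and Step 2, $\E\sum_{t\in I_k}\ip{w_t}{e_t}\le D\sqrt{14pT\Lambda}$. Sum over
$k$ and apply Theorem~\ref{thm:dec}. Since $64\sqrt{14}(1+\sqrt2)<580$, part (a) follows.

\paragraph{Step 4: A prior for the lower bound.}
Let $\alpha=\frac1{100}\min\{1,T/D^2\}$. Draw $\theta^*\sim\N(0,\Sigma)$ with
$\Sigma=\alpha(G+\tau I)^{-1}$. Then
\[
S:=\tr\Sigma=\alpha T/\tau^2=\tfrac1{100}\min\{D^2/T,1\}.
\]
Before round $t$ the posterior is Gaussian. Its mean is denoted $\mu_t$, and its covariance is
$\Sigma_t=(\Sigma^{-1}+G+Y_t)^{-1}$, where $Y_t=\sum_{1\le s<t}e_se_s^\top$. Since
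$\Sigma_t\succeq\Sigma-\Sigma(G+Y_t)\Sigma$ and $\tr Y_t\le T$,
\[
\E\|\mu_t\|^2=S-\E\tr\Sigma_t\le\alpha S+\alpha^2T/\tau^2=2\alpha S .
\]

\paragraph{Step 5: The regret under this prior.}
Here $\Delta_t=\|\theta^*\|-\ip{\theta^*}{e_t}$, and
$\E\ip{\theta^*}{e_t}=\E\ip{\mu_t}{e_t}\le\sqrt{2\alpha S}$. H\"older's inequality and
$\E\|\theta^*\|^4\le3S^2$ give $\E\|\theta^*\|\ge\sqrt{S/3}$. On the event $\|\theta^*\|>1$ we
have $\Delta_t\le2\|\theta^*\|^2$. Therefore
\[
\E\big[\Delta_t\mathbf 1\{\|\theta^*\|\le1\}\big]\ge\sqrt{S/3}-\sqrt{2\alpha S}-2S\ge\sqrt S/5,
\]
using $\alpha,S\le1/100$. Summing over $t$ shows that some $\theta^*\in\mathbb B$ has
$R(T)\ge T\sqrt S/5=\frac1{50}\min\{T,D\sqrt T\}$. \qed

\subsection{Proof of Theorem~\ref{thm:react} (The Cost of Reactive Gates)}
\label{app:react}

Put $a=1$ in case (a) and $a=d^{-1/4}$ in case (b), and let $\ell=3L\ge1$. We prove
\begin{equation}
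R(T)\ge\frac{a\,d^{3/2}\sqrt T}{3200\sqrt\ell},
\label{eq:goal}
\end{equation}
which gives both claims. If $a\sqrt d<64\sqrt\ell$, then \eqref{eq:goal} follows from
Theorem~\ref{thm:log}(b) with no log, because queries to a known gate reveal nothing. So
assume $a\sqrt d\ge64\sqrt\ell$. In particular, $d\ge4096$.

\paragraph{Step 1: The gates.}
Let $\rho=d^{-1/2}$ and $s=d/\sqrt T$, so that $T\rho^2s^2=d$. Draw $\theta^*\sim\N(0,s^2I)$.
Divide time into phases, and let $t_0$ be the first round of the phase containing $t$.
\begin{itemize}[leftmargin=*]
\item In case (a), each round is a phase, and $y_t=\theta^*-\mu_t$.
\item In case (b), phases have $\lceil T/\sqrt d\rceil$ rounds, except possibly the last. In
phase $j$ we set $y_t=a(\theta^*-\mu_{t_0})+X_j$, with independent $X_j\sim\N(0,s^2I)$.
\end{itemize}
Here $\mu_t$ and $\Sigma_t$ are the mean and covariance given by the Gaussian linear-regression
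formulas. The observations are the earlier actions and rewards and, in case (b), the vectors
$a\theta^*+X_j$ of all completed phases. Define
\[
v_t=\frac{\rho\,y_t}{4s\sqrt\ell},\qquad\F_t=\rho\mathbb B\cup(\{v_t\}\cap\mathbb B).
\]
The gate returns $v_t$ if $v_t\in\mathbb B$ and $\ip u{v_t}>\rho\|u\|$. Otherwise it returns
$\rho u/\|u\|$, or $0$ when $u=0$. For fixed $\theta^*$ and $(X_j)$, these gates are exact and
reactive.

\paragraph{Step 2: An auxiliary experiment.}
Using the same randomness, run an experiment in which all queries and submissions to gates of
the current phase are answered as if the feasible set were $\rho\mathbb B$. Queries to completed
phases, which occur only in case (b), are answered truthfully. Until the final comparison in
Step 5, all probabilities refer to this experiment.

Let $\Hh_t$ be generated by the learner's random seed and the observations that define $\mu_t$.
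Every query and answer of round $t$ is $\Hh_t$-measurable, and $\|e_t\|\le\rho$. Thus
$\theta^*$ has law $\N(\mu_t,\Sigma_t)$ given $\Hh_t$, and $\Sigma_t\preceq s^2I$. In case (b) at
most $\sqrt d$ phases are completed, and each adds $a^2s^{-2}I$ to the precision. In both cases
$\tr\Sigma_t^{-1}\le2d/s^2+T\rho^2=3d/s^2$, and so
\begin{equation}
\tr\Sigma_t\ge d^2/\tr\Sigma_t^{-1}\ge ds^2/4 .
\label{eq:trace}
\end{equation}

\paragraph{Step 3: The extra point stays hidden.}
Given $\Hh_t$, the vector $y_t$ is Gaussian with mean $\bar y_t=a(\mu_t-\mu_{t_0})$ and covariance
at most $2s^2I$. In case (b) this uses the independence of the current $X_j$ from
$(\theta^*,\Hh_t)$.

In case (a), $\bar y_t=0$. In case (b), $\mu_t-\mu_{t_0}$ is a sum of at most $T/\sqrt d$
increments. The increment of round $i$ is a conditionally standard normal multiple of
$\Sigma_ie_i/(1+e_i^\top\Sigma_ie_i)^{1/2}$, a predictable vector of norm at most $\rho s^2$. By
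Lemma~\ref{lem:mart}, except with probability $\sqrt2\exp(-\ell)$,
\[
\|\bar y_t\|^2\le4a^2(T/\sqrt d)\rho^2s^4\ell=4s^2\ell .
\]
For any $\Hh_t$-measurable $u$, the Gaussian tail bound gives
$\ip u{y_t-\bar y_t}\le2s\sqrt\ell\,\|u\|$ except with probability $\exp(-\ell)$. When both
bounds hold, $\ip u{v_t}\le\rho\|u\|$.

Apply this in each round to the $Q$ queries, the submission, and the $2d$ signed coordinate
vectors. The coordinate bounds give $\|v_t\|\le\rho\sqrt d=1$. Also, since $4ds^2\le1$,
\[
\Pb(\|\theta^*\|>1)\le\exp(-d)\,\E\exp\big(\|\theta^*\|^2/(4s^2)\big)
=2^{d/2}\exp(-d)\le\exp(-d/2).
\]
Let $\mathcal G$ be the event that $\|\theta^*\|\le1$ and all the preceding bounds hold. A union
bound gives
\[
\Pb(\mathcal G^c)\le T(Q+3+2d)\exp(-\ell)+\exp(-d/2)\le\frac{3+2d}{T^2}+\exp(-d/2)\le\frac1d .
\]

\paragraph{Step 4: The extra point is valuable.}
By \eqref{eq:trace}, $\E\ip{\theta^*}{y_t}=a\,\E\tr\Sigma_{t_0}\ge ads^2/4$. Each of
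$\|\theta^*\|$, $\|\theta^*-\mu_{t_0}\|$ and $\|X_j\|$ has $L^4$ norm at most $3^{1/4}s\sqrt d$.
Hence $\ip{\theta^*}{y_t}$ has $L^2$ norm at most $4ds^2$. By Cauchy--Schwarz and
$a\sqrt d\ge64$,
\[
\E\big[\ip{\theta^*}{y_t}\mathbf 1_{\mathcal G}\big]
\ge ds^2\Big(\frac a4-\frac4{\sqrt d}\Big)\ge\frac{ads^2}8 .
\]

\paragraph{Step 5: Return to the real experiment.}
On $\mathcal G$ every auxiliary answer is also the real gate's answer. By induction over the
queries, the two experiments coincide there. On that event $v_t$ is feasible, so the real loss
satisfies $\Delta_t\ge\ip{\theta^*}{v_t}-\rho\|\theta^*\|$. Losses are always nonnegative, and
$\E\|\theta^*\|\le s\sqrt d$. Therefore, in the real experiment,
\[
\E\Big[\mathbf 1\{\|\theta^*\|\le1\}\sum_{t=1}^T\Delta_t\Big]
\ge T\rho s\Big(\frac{ad}{32\sqrt\ell}-\sqrt d\Big)
\ge\frac{a\,d^{3/2}\sqrt T}{64\sqrt\ell}.
\]
Some $\theta^*\in\mathbb B$ and some values of the $X_j$ attain this bound. This proves
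\eqref{eq:goal}. \qed

\end{document}
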